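\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[bookmarks=false]{hyperref}

\theoremstyle{plain}
\newtheorem{example}{Example}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\cl}{\operatorname{C}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}

\title{Faithfulness from One Identity: A Short Characterization of Gradient-Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feature scores are useful only if they describe what a classifier really
does. Potyka, Yin and Toni formalized this requirement for continuous data
and showed that the gradient is the only \emph{locally quantitatively
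faithful} score of a differentiable classifier. We derive their theorem from
one identity and the uniqueness of limits, without estimates or quoted
results about derivatives. The proof covers boundary inputs, and the same
identity gives their qualitative characterization. It is simpler than their
proof and than the usual proof that derivatives are unique. However, the
identity is the one behind the textbook formula for partial derivatives, so
we match the simplest classical argument and do not improve on it. We also
examine their accompanying claim that the gradient's error is negligible
against that of any other score. For two or more features ranging over
intervals, it holds exactly for affine classifiers. We prove a replacement
that holds for all differentiable classifiers.
\end{abstract}

\section{Introduction}

When a learnt model takes part in a decision, one would like to know which
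features drove its output. Attribution methods answer with one number per
feature. Since different methods return different numbers, a criterion is
needed for when the numbers agree with the model. Potyka, Yin and Toni
\cite{potyka} proposed two:
\begin{description}
\item[Qualitative Faithfulness:] The sign of a score predicts which way the
output moves when the feature is changed slightly.
\item[Quantitative Faithfulness:] The scores predict how far the output
moves, up to an error that is negligible against the size of the change.
\end{description}
Their main theorem \cite[Proposition~4]{potyka} says that, for a
differentiable classifier, the second criterion is met by Gradient-scoring
and by nothing else.

We prove this theorem at full strength (Proposition~\ref{prop_main}). If
only one feature is changed, the error per unit of change \emph{equals} the
distance between that feature's score and a difference quotient of the
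classifier. A faithful score is therefore the limit of this quotient, and a
quotient has only one limit. Looking at the sign of the same quotient gives
the qualitative half of the characterization (Proposition~\ref{prop_qual}).

The gain in simplicity is limited. Mathematically, the theorem is the
uniqueness of the total derivative, and the calculation just described is
classical. We have not found a proof that is strictly simpler than that
calculation. What goes beyond \cite{potyka} is our treatment of the sense in
which other scores approximate the classifier less well. The statement given
for this in \cite[Proposition~5]{potyka} fails already for logistic
regression (Example~\ref{ex_ratio}). We repair it
(Proposition~\ref{prop_inferior}) and determine when the original is true
(Proposition~\ref{prop_affine}).

\section{Related Work}

Gradients were proposed as explanations of individual predictions in
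\cite{baehrens}. In \cite{yeh}, they arise as the limit of the explanations
that minimize a mean squared error under shrinking perturbations of single
coordinates. This is close in spirit to the characterization in
\cite{potyka}, from which we take both notions of faithfulness.

We know three routes to the uniqueness statement behind that
characterization.
\begin{enumerate}
\item \emph{Comparing two candidates.} The proof in \cite{potyka} fixes a
tolerance $\epsilon$, chooses a step along a coordinate axis for which both
relative errors are below $\epsilon/2$, adds and subtracts the change of the
output, and applies the triangle inequality. The usual textbook proof on
open sets \cite[Theorem~9.12]{rudin} also bounds the difference of two
candidates by the triangle inequality, and then uses a scaling argument.
\item \emph{Tangent cones.} For domains that need not be open, the library
mathlib \cite{mathlib} derives uniqueness from the assumption that the
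tangent directions span a dense subspace.
\item \emph{Computing one candidate.} Restricting the definition of the
derivative to a coordinate axis shows that its entries are the partial
derivatives \cite[Theorem~9.17]{rudin}. Uniqueness follows as a by-product.
\end{enumerate}
We take the third route, which needs no tolerance, triangle inequality,
scaling argument or cone. The formula for partial derivatives is quoted in
\cite{potyka} and used there for the qualitative results. Quoting it would
leave us nothing to prove, so we derive it. The idea of replacing openness by
the possibility of approaching a point along every axis is not ours either.
We recall it from the analysis libraries of HOL Light and Isabelle/HOL
(lemma \texttt{frechet\_derivative\_unique\_within}).

\section{Preliminaries}

Inputs come from $\dom = D_1 \times \dots \times D_k$, where the feature
domains $D_i \subseteq \R$ are \emph{continuous}. By this we mean only that
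they are non-empty and have no isolated points. All intervals of positive
length qualify, with or without their endpoints. A \emph{probabilistic
classifier} $\cl$ consists of functions $\cl_l : \dom \to [0,1]$ that sum to
$1$, one for each of finitely many labels $l$. An \emph{attribution method}
assigns a vector $s_{\cl,l}(\vx) \in \R^k$ to each label $l$ and input $\vx$.

Fix a label $l$ and an input $\vx$. A \emph{step} is a vector $\vh \neq 0$
with $\vx + \vh \in \dom$, and limits in $\vh$ are taken over steps. The
\emph{error} of a vector $a \in \R^k$ is
\[
e_a(\vh) = \cl_l(\vx + \vh) - \cl_l(\vx) - \vh^{\top} a .
\]
We call $a$ \emph{accurate} if $e_a(\vh)/\|\vh\| \to 0$ as $\vh \to 0$, where
$\|\cdot\|$ is the Euclidean norm.

\begin{definition}[Gradient-scoring]
\label{def_grad}
$\cl$ is \emph{differentiable} if an accurate vector exists for every label
$l$ and input $\vx$. In this case, \emph{Gradient-scoring} returns such a
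vector, denoted by $g_{\cl,l}(\vx)$.
\end{definition}

This is the definition used in \cite{potyka}. We do not presuppose that the
vector is unique, so for now any choice may be made. When $l$ and $\vx$ are
fixed, we abbreviate $s = s_{\cl,l}(\vx)$ and $g = g_{\cl,l}(\vx)$.

Let $u_i$ be the $i$-th unit vector and
$T_i = \{t \neq 0 \mid x_i + t \in D_i\}$. As $\dom$ is a product, $t u_i$ is
a step for every $t \in T_i$. As $x_i$ is not isolated, $0$ is an
accumulation point of $T_i$, so limits for $t \to 0$ in $T_i$ are unique. For
$t \in T_i$, put
\[
q_i(t) = \frac{\cl_l(\vx + t u_i) - \cl_l(\vx)}{t}.
\]
By definition, $e_a(t u_i) = t\,(q_i(t) - a_i)$. This gives our identity:
\begin{equation}
\label{eq_id}
|q_i(t) - a_i| = \frac{|e_a(t u_i)|}{\|t u_i\|}
\qquad \text{for all } a \in \R^k \text{ and } t \in T_i .
\end{equation}

\section{Qualitative Faithfulness}

The definition in \cite{potyka} lists four inequalities, one for each sign of
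the score and each direction of the change. Each says that $q_i(t)$ has the
sign of $s_i$, so we can state them at once.

\begin{definition}[Local Qualitative Faithfulness]
An attribution method is \emph{locally qualitatively faithful to $\cl$} if
every label and input admit an $\epsilon > 0$ such that $s_i\, q_i(t) > 0$
for all $i$ with $s_i \neq 0$ and all $t \in T_i$ with $|t| < \epsilon$.
\end{definition}

The next statement combines Propositions~1 and~3 of \cite{potyka}. The
argument is theirs, with the sign cases merged. The main theorem does not
depend on it.

\begin{proposition}
\label{prop_qual}
Let $\cl$ be differentiable. Gradient-scoring is locally qualitatively
faithful, and every locally qualitatively faithful method satisfies
$s_i\, g_i \geq 0$ for all labels, inputs and features $i$.
\end{proposition}
\begin{proof}
Fix a label and an input. Taking $a = g$ in \eqref{eq_id} shows that
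$q_i(t) \to g_i$. If $g_i \neq 0$, then $g_i\, q_i(t) \to g_i^2 > 0$, so
$g_i\, q_i(t) > 0$ for small $|t|$. One $\epsilon$ serves all of the finitely
many features. For any locally qualitatively faithful method, we have
$s_i\, q_i(t) \geq 0$ for small $|t|$, and $s_i\, g_i \geq 0$ follows in the
limit.
\end{proof}

Thus, a faithful score never has the sign opposite to the gradient's. We
cannot ask for equal signs, because the method that always returns $0$
satisfies the definition vacuously.

\section{Quantitative Faithfulness}

\subsection{Faithfulness and Gradients}

We now move from the signs of the scores to their values.

\begin{definition}[Local Quantitative Faithfulness]
An attribution method is \emph{locally quantitatively faithful to $\cl$} if
$s_{\cl,l}(\vx)$ is accurate for every label $l$ and input $\vx$.
\end{definition}

The main theorem of \cite{potyka} reads as follows.

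\begin{proposition}
\label{prop_main}
Let $\cl$ be differentiable. An attribution method is locally quantitatively
faithful to $\cl$ if and only if it is Gradient-scoring.
\end{proposition}
\begin{proof}
Gradient-scoring is faithful by Definition~\ref{def_grad}. Conversely, fix a
label and an input, and let $s$ be accurate. The right-hand side of
\eqref{eq_id} tends to $0$ for $a = s$ and for $a = g$. Hence, for every $i$,
\[
s_i = \lim_{t \to 0} q_i(t) = g_i . \qedhere
\]
\end{proof}

Our assumption on the feature domains cannot be weakened. If $x_i$ were
isolated in $D_i$, every sufficiently short step would have $h_i = 0$. The
$i$-th entry of an accurate vector could then be changed at will. The proof
therefore covers every product domain on which the theorem is true.

\subsection{Comparing Approximation Errors}

How much worse is a score other than the gradient? Proposition~5 of
\cite{potyka} asserts that
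\begin{equation}
\label{eq_ratio}
\lim_{\vh \to 0} \frac{e_g(\vh)}{e_s(\vh)} = 0 .
\end{equation}
We read this favourably: we consider only inputs at which $s \neq g$, and
only steps with $e_s(\vh) \neq 0$. Even then, it can fail.

\begin{example}
\label{ex_ratio}
Let $\phi(z) = 1/(1+\exp(-z))$ and take the binary logistic regression
classifier with $\cl_1(x_1,x_2) = \phi(x_1 + x_2)$ on $\R^2$. At $\vx = 0$,
we have $g = (\frac14,\frac14)$. Let $s = (\frac14, 0)$. For $t > 0$,
\[
e_g(t u_1) = e_s(t u_1) = \phi(t) - \tfrac12 - \tfrac{t}{4} < 0,
\]
because $\phi' = \phi\,(1-\phi) < \frac14$ on $(0,\infty)$. So the quotient
in \eqref{eq_ratio} equals $1$ for arbitrarily short steps.
\end{example}

The argument in \cite{potyka} passes from the fact that $e_s(\vh)/\|\vh\|$
does not tend to $0$ to a positive lower bound on its absolute value. Such a
bound is available only in some directions. We obtain a correct statement by
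choosing one of them, or by comparing worst cases. For $r > 0$, let $W_a(r)$
be the supremum of $|e_a(\vh)|/\|\vh\|$ over all steps with $\|\vh\| \leq r$.

\begin{proposition}
\label{prop_inferior}
Let $\cl$ be differentiable, and suppose that $s_i \neq g_i$ for some label,
input and feature $i$. Then, for this label and input,
\begin{enumerate}
\item $e_s(t u_i) \neq 0$ for all $t \in T_i$ close to $0$, and
$\lim_{t \to 0} e_g(t u_i)/e_s(t u_i) = 0$;
\item $W_s(r) \geq |g_i - s_i| > 0$ for every $r > 0$, whereas
$\lim_{r \to 0} W_g(r) = 0$.
\end{enumerate}
\end{proposition}
\begin{proof}
Since $g$ is accurate, $W_g(r) \to 0$ and $|e_g(t u_i)|/|t| \to 0$. By
\eqref{eq_id} with $a = g$, we have $q_i(t) \to g_i$. By \eqref{eq_id} with
$a = s$, it follows that
\[
|e_s(t u_i)|/|t| \to |g_i - s_i| > 0 .
\]
Dividing the limits for $e_g$ and $e_s$ gives the first item. The left-hand
side is at most $W_s(r)$ once $|t| \leq r$, which gives the second.
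\end{proof}

For a single feature, the first item is exactly \eqref{eq_ratio}. For several
features, Example~\ref{ex_ratio} is typical, as we show next.

\begin{proposition}
\label{prop_affine}
Let $k \geq 2$, let every $D_i$ be an interval of positive length, let $\cl$
be differentiable and fix a label $l$. Then \eqref{eq_ratio} holds at every
input and for every vector $s \neq g$ if and only if $\cl_l$ is affine.
\end{proposition}
\begin{proof}
If $\cl_l$ is affine, then $q_i$ is constantly equal to its $i$-th
coefficient. As $q_i(t) \to g_i$, the coefficient vector is $g$. Hence
$e_g = 0$, and \eqref{eq_ratio} holds.

For the converse, take distinct interior points $\vy, \vz$ of $\dom$. Put
$\vv = \vz - \vy$ and $\psi(\tau) = \cl_l(\vy + \tau \vv)$. Since $k \geq 2$,
there is a vector $d \neq 0$ with $\vv^{\top} d = 0$. For $\tau \in [0,1]$,
the input $\vx = \vy + \tau \vv$ is interior, and we apply \eqref{eq_ratio}
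there with $s = g + d$. We have $e_s(t\vv) = e_g(t\vv)$, so the quotient is
$1$ whenever $e_g(t\vv) \neq 0$. Therefore, $e_g(t\vv) = 0$ for all small
$|t|$, that is,
\[
\psi(\tau + t) = \psi(\tau) + t\, \vv^{\top} g_{\cl,l}(\vy + \tau\vv).
\]
So $\psi$ is affine near every point of $[0,1]$. Consequently, $\psi'' = 0$
on $[0,1]$ and $\psi(1) = \psi(0) + \psi'(0)$, which reads
\[
\cl_l(\vz) = \cl_l(\vy) + (\vz - \vy)^{\top} g_{\cl,l}(\vy).
\]
Keeping $\vy$ fixed and varying $\vz$ shows that $\cl_l$ is affine on the
interior of $\dom$. The interior is dense in $\dom$, and $\cl_l$ is
continuous because it is differentiable. The formula thus holds on all of
$\dom$.
\end{proof}

An affine function from $\R^k$ to $[0,1]$ is constant. On $\R^k$ with
$k \geq 2$, only constant classifiers therefore satisfy \eqref{eq_ratio} for
all labels, inputs and competing scores.

\section{Conclusions}

Both notions of faithfulness constrain the same difference quotient. A
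non-zero qualitatively faithful score must have its sign, and a
quantitatively faithful score must be its limit. This classical observation
reduces the main theorem of \cite{potyka} to identity \eqref{eq_id} and the
uniqueness of limits.

The conclusion drawn in \cite{potyka}, that every other score approximates
the classifier less well, remains valid along a suitable axis and in the
worst case over short steps. It need not be valid in every direction. An
empirical test of faithfulness should therefore perturb the input in
directions that span the feature space, since a wrong score and the gradient
have the same error on all steps orthogonal to their difference.

\end{document}
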